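# COMPETITIVE DATA, COLLUSIVE LEARNERS: WHEN KL-ANCHORED POLICY GRADIENT ACTS AS A CARTEL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Generative pricing agents are pretrained to predict data and then post-trained on their own reward, commonly with a KL penalty toward the pretrained model. We prove that this pipeline can produce collusion from data that contain none. We study symmetric finitely repeated pricing games with exact policy gradient on tabular softmax policies. All firms are anchored, with weight $\tau$, to one full-support model that reads past prices without firm names. When firms are drawn at random to quote, learning converges from every initialization to the unique Nash equilibrium of the penalized game. Its profit is at least the value of a cartel paying the same penalty, less $O(1/(\tau T_{\rm eff}))$, where $T_{\rm eff}$ is the effective horizon. Conversely, high profit requires the model to predict some high-profit play well. If the model is the Bayes predictor of a finite mixture of memoryless markets, profit tends to that of the most profitable market, however rare, as $\tau\to0$ and $\tau T_{\rm eff}\to\infty$. With simultaneous moves this limit holds for every equilibrium, under a payoff condition, a likelihood-ratio condition and $\tau^3T_{\rm eff}\to\infty$; for two firms and two prices, learning again converges from every initialization. Finally, in an undiscounted asynchronous two-price duopoly with two market types, collusion switches on sharply at context length $\log(\tau T)/\chi$, where $\chi$ is the Chernoff information between the types.

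## 1 INTRODUCTION

Pricing algorithms can reach supracompetitive prices without communicating (Calvano et al., 2020; Fish et al., 2024). For generative agents, Anonymous (2027) separates three possible causes: pretraining data, the post-training objective, and the context architecture. That paper shows that pretraining reproduces the teacher's behavior, and that sufficiently competitive initial policies stay competitive under policy gradient. It gives no sufficient condition for collusion. Its results suggest a safeguard: pretrain on competitive markets and keep the agent close to what it learned.

We show that this safeguard can itself cause collusion. Markets in a training corpus differ in ways that prices reveal, such as their costs. A next-token predictor therefore raises its price after seeing high prices, even if no firm in the corpus ever reacted to a rival. The usual KL penalty (Ouyang et al., 2022) makes this reaction expensive to unlearn. A few high prices early in an episode then move every rival for the rest of it, and own-profit learning finds this out.

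Our results concern symmetric finitely repeated games, exact gradients, tabular policies, and a shared full-support anchor that ignores firm names. The first concerns the *data channel*. A model that fits a finite mixture of memoryless markets can imitate any one of them at a KL cost that does not grow with the horizon.

The second and main result concerns the *objective channel*. When firms are drawn at random to quote, learning has a single limit, and we bound its profit on both sides by the problem of a cartel. This holds for every symmetric stage payoff, any number of firms, and any anchor of the stated kind. With the Bayes predictor as anchor, a small penalty and a long horizon, the learners earn the profit of the most profitable market in the data. In one example the collusion index rises from $0.011$ after pretraining to at least $0.89$ after post-training, although the low price is strictly dominant and the horizon is finite. Under two further conditions on the data, the same limit holds with simultaneous moves, including in the stage game of Anonymous (2027).

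The third concerns the *architecture channel*. In an undiscounted asynchronous two-price duopoly with two market types, the critical context length is logarithmic in $\tau T$, and we find its exact constant.

## 2 RELATED WORK

Three lines of work are closest. The first proves convergence of learning in repeated games. Giannou et al. (2022) obtain local convergence of policy gradient in stochastic games. Ashkenazi-Golan et al. (2024) obtain a folk theorem for gradient learners and Q-learners that start near a strict equilibrium. These results concern unpenalized payoffs and show that collusion can persist when learning starts near it. For the penalized objective we show that it is reached from everywhere, and we identify its level.

The second concerns sequence models. In-context learning has been explained as Bayesian inference (Xie et al., 2022), and Ortega et al. (2021) observe that a predictor treats its own actions as evidence about latent variables. Meulemans et al. (2025) study cooperation through coupled beliefs. Weis et al. (2026) show experimentally that training against diverse co-players produces in-context learners that shape each other into cooperating, and that revealing the co-player's identity removes the effect. The idea of steering an in-context learner appears there; we prove global guarantees for a fixed anchor trained on non-reactive play.

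The third supplies our tools. The Gibbs form of KL-penalized optima is standard (Todorov, 2006; Korbak et al., 2022), as are its game versions (McKelvey & Palfrey, 1998; Jacob et al., 2022) and single-agent convergence of regularized softmax gradients (Mei et al., 2020). Rare types change equilibrium play in reputation models (Kreps et al., 1982; Fudenberg & Levine, 1989), and asynchronous moves select efficient outcomes in pure coordination games (Lagunoff & Matsui, 1997). Here there is no private information and stage interests conflict.

Table 1: Comparison with earlier work.

| | Ashkenazi-Golan et al. (2024) | Weis et al. (2026) | Anonymous (2027) | This paper |
|---|---|---|---|---|
| Setting | general repeated games | prisoner's dilemma, diverse co-players | two-price duopoly | symmetric games, KL anchor |
| Initial policy | near the target | pretrained or random | inside a safe basin | arbitrary |
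| Finding | local folk theorem | cooperation in experiments | competition persists | limiting profit determined by the anchor |

## 3 MODEL

**Repeated pricing.** There are $n\ge2$ firms, a finite price set $A$, and $T$ periods with weights $\omega_t>0$ summing to one. Put $T_{\rm eff}=1/\sum_t\omega_t^2$. Uniform weights give $T_{\rm eff}=T$, and $\omega_t\propto\delta^{t-1}$ gives $T_{\rm eff}\to(1+\delta)/(1-\delta)$ as $T\to\infty$. Period payoffs $u_i$ lie in $[0,B]$ and are symmetric under relabeling of firms. Firms observe the whole history. We consider two timings.

- *Simultaneous.* Every firm posts one price per period, and $u_i$ depends on the price profile.
- *Asynchronous.* A period consists of $N$ successive quotes. For each quote a firm is drawn uniformly and independently, and it posts a price. The payoff $u_i$ depends on the period's list of (firm, price) pairs.

The second timing includes a buyer who takes the lowest of $N$ sampled quotes. It also includes any symmetric game played at each firm's last quote of the period, with a default price for firms not drawn.

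**Benchmark.** The duopoly of Anonymous (2027) has $A=\{H,L\}$ and, up to a constant,

$$u_i=\Gamma\,\mathbf 1\{a_{-i}=H\}+\Delta\,\mathbf 1\{a_i=L\},\qquad \Gamma>\Delta>0 .$$

Its asynchronous version has $N=1$. A quote $L$ pays $2\Delta$ to the firm that posts it, and a quote $H$ pays $2\Gamma$ to its rival. Memoryless strategies earn the same expected payoffs in both versions.

**Anchor.** The *tape* is the sequence of past prices with firm names removed; simultaneous prices are listed in sorted order. A pretrained model assigns to each tape $x$ a distribution $m(\cdot\mid x)$ with all entries at least $\gamma>0$. We also write $m$ for the profile in which every firm samples from this model.

**Post-training.** Firm $i$ has a softmax policy $\pi_i$, with its own logit $z_i(h,a)$ for each price $a$ and each history $h$ at which it decides. It maximizes

$$J_i=\mathbb E\Big[\sum_t\omega_tu_{i,t}-\tau\sum_{h:\ i\text{ decides}}\mathrm{KL}\big(\pi_i(\cdot\mid h)\,\|\,m(\cdot\mid h)\big)\Big],\qquad\tau>0, \tag{1}$$

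where the second sum runs along the realized play. All firms follow the gradient flow $\dot z_i=\nabla_{z_i}J_i$. An *equilibrium* is a Nash equilibrium in behavior strategies for the payoffs (1).

**Outcome.** For a profile $\nu$ with law of play $P_\nu$, let

$$R(\nu)=\mathbb E_\nu\sum_t\omega_t\bar u_t,\qquad \bar u=\frac1n\sum_iu_i,\qquad \mathcal D(\nu)=\mathrm{KL}(P_\nu\|P_m).$$

Thus $R$ is profit per firm, and $\mathcal D(\nu)$ is the model's excess log-loss on an episode played by $\nu$. The chain rule gives $\frac1n\sum_iJ_i=R-\frac\tau n\mathcal D$. In the benchmark, the collusion index $\kappa=(R-\Delta)/(\Gamma-\Delta)$ equals the expected weighted share of high prices.

## 4 DATA CHANNEL: WHAT COMPETITIVE MARKETS TEACH

The teacher draws a *market type* $q$ from a prior $\mu$ on finitely many distributions over $A$, each with entries at least $\gamma$. It then generates prices independently from $q$. The type is not recorded. Write $u(q)$ for expected period profit per firm in the deployment game when all prices are drawn independently from $q$.

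Such data arise from static competition. In the benchmark, suppose that each firm in a training market independently receives, with probability $q(H)$, a private cost shock that makes $H$ dominant. Firms that always play their dominant price generate type $q$. The deployment market has no such shocks.

The minimizer of the population next-token loss is the *Bayes predictor* $m(a\mid x)=\sum_q\mu(q\mid x)q(a)$. With two prices it satisfies

$$m(H\mid xH)-m(H\mid xL)=\frac{\mathrm{Var}(q(H)\mid x)}{m(H\mid x)\,m(L\mid x)} .$$

It is therefore strictly reciprocal whenever there are at least two types.

**Proposition 1 (Every market in the data is cheap to imitate).** *Under asynchronous timing, identify a type $q$ with the profile that always samples from $q$. For the Bayes predictor, $\mathcal D(q)\le\log(1/\mu(q))$. If $m$ is any model for which the KL divergence from the teacher's law of complete tapes to the model's law is at most $\varepsilon$, then*

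$$\mathcal D(q)\le\log\frac e{\mu(q)}+\frac\varepsilon{\mu(q)} .$$

Proposition 1 of Anonymous (2027) bounds this $\varepsilon$ for finite-sample pretraining. The proof of our proposition is in Appendix A.1.

## 5 OBJECTIVE CHANNEL: INDEPENDENT LEARNERS AS A CARTEL

**Proposition 2 (Global convergence).** *(a) Under asynchronous timing there is a unique equilibrium $\pi^\star$, and the gradient flow converges to it from every initialization. (b) Under simultaneous timing with $n=|A|=2$, the gradient flow converges to an equilibrium from every initialization.*

Consider a cartel that controls all firms and pays the whole penalty, and one that instead faces a KL budget $k$. Their values are

$$F(\tau)=\max_\nu\{R(\nu)-\tau\mathcal D(\nu)\},\qquad \Phi(k)=\max\{R(\nu):\mathcal D(\nu)\le k\}.$$

Define

$$\Lambda=3+2\log(1/\gamma),\qquad \mathcal E=\frac{\Lambda^{2N-2}B^2}{\tau T_{\rm eff}} .$$

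**Theorem 1 (Cartel bounds).** *Under asynchronous timing, for every symmetric stage payoff and every anchor $m$,*

$$F(\tau)-\mathcal E\ \le\ R(\pi^\star)\ \le\ 2F\big(\tfrac\tau{2n}\big)-F(\tau)+\mathcal E. \tag{2}$$

*Moreover, for every $\eta>0$,*

$$\Phi(\eta/\tau)-\eta-\mathcal E\ \le\ R(\pi^\star)\ \le\ \Phi(nB/\tau). \tag{3}$$

*In the benchmark, $\mathcal E$ can be replaced by $(\Gamma+\Delta)^2/(8\tau T_{\rm eff})$.*

When $\mathcal E$ is small, (3) is a necessary and sufficient condition up to the constant in the budget. The learners approach a profit level if the model predicts some play at that level within $o(1/\tau)$ nats per episode. They reach it only if the model does so within $nB/\tau$ nats. The theorem assumes nothing about how the model was trained.

The reason is that firms agree about the future. The anchor ignores names and movers are random, so all firms have the same continuation value at the start of every period. They disagree only about the current period, whose weight is $\omega_t$. A mover who responds to that disagreement costs the cartel $O(\omega_t^2/\tau)$, and these losses sum to $\mathcal E$.

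**Corollary 1 (Collusion from competitive data).** *Under asynchronous timing, let $q^\star$ maximize $u$ among the types. The Bayes predictor earns $\sum_q\mu(q)u(q)$ before post-training. After post-training,*

$$|R(\pi^\star)-u(q^\star)|\le\tau\log\frac1{\mu(q^\star)}+\mathcal E+\frac{nB^2}{2\tau T_{\rm eff}} .$$

*For any anchor with pretraining error at most $\varepsilon$ in the sense of Proposition 1,*

$$R(\pi^\star)\ge u(q^\star)-\tau\Big(\log\frac e{\mu(q^\star)}+\frac\varepsilon{\mu(q^\star)}\Big)-\mathcal E .$$

For example, take the benchmark with $(\Gamma,\Delta)=(1,1/2)$, uniform weights, $T=10^4$ and $\tau=0.002$. Let $99.9\%$ of training markets have $q(H)=0.01$ and the rest have $q(H)=0.95$. The Bayes predictor has $\kappa\approx0.011$. Theorem 1 and Proposition 1 give

$$\kappa(\pi^\star)\ge0.95-2\tau\log1000-\frac{0.5625}{\tau T}>0.89 .$$

**Simultaneous moves.** Theorem 1 does not extend to all anchors under simultaneous timing. Suppose the anchor is uniform in the first period and thereafter plays $H$ with probability $0.9$, $0.5$ or $0.1$, according to whether the first prices were $HH$, $LL$ or mismatched. For small $\tau$ and large $\tau T_{\rm eff}$ the first period is a coordination game, with an equilibrium near $LL$. Failures of this kind are excluded when one firm can move the model's beliefs on its own. Assume that some type $q^\star$ satisfies the following.

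- **(S1) Profitability:** $u(p)\le u(q^\star)$ for every $p$ in the convex hull of the types.
- **(S2) Conspicuousness:** for every other type $q$,
$$\mathrm{KL}(q^\star\|q)>(n-1)\max_a\log\frac{q(a)}{q^\star(a)} .$$

**Theorem 2 (Every equilibrium selects the most profitable market).** *Under simultaneous timing, let $m$ be the Bayes predictor and assume (S1) and (S2). There is a constant $C$, depending only on the stage game and the teacher, such that if $\tau\le1$ and $\tau^3T_{\rm eff}\ge C$, then every equilibrium $\pi$ satisfies*

$$|R(\pi)-u(q^\star)|\le C\tau .$$

*If $n=|A|=2$, this holds for the limit of the gradient flow from every initialization.*

The equilibria need not be symmetric. In the benchmark, (S1) says that $q^\star$ is the type with the most high prices. For the two types above, (S2) reads $4.18>2.99$. The post-trained index therefore tends to $0.95$ as $\tau\to0$ and $\tau^3T_{\rm eff}\to\infty$, for any fixed positive weight on $q^\star$. The pretrained index tends to $0.01$ as that weight vanishes, uniformly in $T$. Proofs are in Appendices A.2–A.6.

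## 6 ARCHITECTURE CHANNEL: A SHARP CONTEXT THRESHOLD

Now restrict the anchor to the last $K\ge1$ prices. The optimal such predictor, $m_K$, is the Bayes predictor applied to that window. Consider the asynchronous benchmark with uniform weights. Let there be two types $q_0,q_1$ with $q_0(H)<q_1(H)$, and put $\mu_1=\mu(q_1)\in(0,1)$. Their Chernoff information is

$$\chi=-\min_{0\le\alpha\le1}\log\sum_aq_0(a)^\alpha q_1(a)^{1-\alpha}>0 .$$

**Theorem 3 (Critical context length).** *In this setting, take any sequence of $(\tau,T,K)$ with $\tau\to0$ and $\tau T\to\infty$. With anchor $m_K$,*

$$\kappa(\pi^\star)\to\begin{cases}q_1(H)&\text{if }\ \liminf \chi K/\log(\tau T)>1,\\[2pt] (1-\mu_1)q_0(H)+\mu_1q_1(H)&\text{if }\ \limsup \chi K/\log(\tau T)<1.\end{cases}$$

The second limit is the pretrained model's own index. A model with context $K$ leaves a market type about once every $e^{\chi K}$ periods, and steering it back is worthwhile only if this happens fewer than about $\tau T$ times less often than every period.

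The data and the penalty are needed as well.

**Proposition 3 (Removing the other ingredients).** *In the benchmark, under either timing:*

*(a) If the anchor is a memoryless distribution $q$, the equilibrium is unique and $\kappa<q(H)$.*

*(b) For fixed weights and anchor, $\kappa\to0$ uniformly over equilibria as $\tau\to0$.*

*(c) Every equilibrium $\pi$ satisfies $|R(\pi)-R(m)|\le B\sqrt{B/\tau}$.*

Part (a) covers homogeneous data. It also covers a Bayes predictor whose prompt states the market type. Proofs are in Appendices A.7–A.8.

Table 2: Outcomes in the asynchronous benchmark with two types and uniform weights.

| Anchor | Penalty | Index after post-training |
|---|---|---|
| any | $\tau\to0$, $T$ fixed | $\to0$ |
| any | $\tau\to\infty$ | $\to$ pretrained index |
| told that the type is $q_0$ | any | $<q_0(H)$ |
| $K$ below threshold | $1/T\ll\tau\ll1$ | $\to$ data average |
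| $K$ above threshold | $1/T\ll\tau\ll1$ | $\to q_1(H)$ |

## 7 CONCLUSION

In the settings above, the outcome of post-training is governed by the most profitable behavior that the pretrained model predicts well. That behavior can be rare in the data and can have an innocent origin. A corpus free of collusion, a model that fits it exactly, and competitive behavior before post-training are together no guarantee of competition afterward.

The results suggest a different audit. Under asynchronous timing, a small excess log-loss on high-profit episodes certifies high profit after post-training, by (3). They also suggest a remedy: in the benchmark, recording the cost conditions that explain high prices removes the effect.

## AI USE STATEMENT

This paper, including its proofs, was produced by an AI system. It has not been refereed or machine-checked.

## REPRODUCIBILITY STATEMENT

There are no experiments. All numerical values follow from the displayed formulas, and all proofs are in the appendix.

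## A APPENDIX

### A.1 Proof of Proposition 1

Let $P_q$, $P$ and $M$ be the laws of the complete tape under type $q$, the teacher and the model. Firm draws are independent of the tape under both profiles $q$ and $m$, so $\mathcal D(q)=\mathrm{KL}(P_q\|M)$. For the Bayes predictor, $M=P\ge\mu(q)P_q$, which gives the first bound.

In general write $P=\mu(q)P_q+(1-\mu(q))P'$. Then

$$\mu(q)\,\mathrm{KL}(P_q\|M)+(1-\mu(q))\,\mathrm{KL}(P'\|M)=\mathrm{KL}(P\|M)+I,$$

where $I$ is the mutual information between the tape and the indicator of type $q$. It is at most the entropy of that indicator, which is at most $\mu(q)\log(e/\mu(q))$. Drop the second term on the left and divide by $\mu(q)$. ∎

### A.2 Supporting Results on Equilibria

Fix a decision history and abbreviate $m=m(\cdot\mid h)$. For $w\in\mathbb R^A$ put

$$S(w)=\tau\log\sum_am(a)e^{w(a)/\tau},\qquad p_w(a)=m(a)e^{(w(a)-S(w))/\tau}.$$

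For every distribution $p$,

$$\mathbb E_pw-\tau\mathrm{KL}(p\|m)=S(w)-\tau\mathrm{KL}(p\|p_w). \tag{4}$$

The map $S$ is monotone and commutes with adding constants, so it is 1-Lipschitz in the sup norm. Hoeffding's lemma gives

$$\mathrm{KL}(p_w\|p_{w'})\le\frac{\mathrm{osc}(w-w')^2}{8\tau^2}, \tag{5}$$

where osc is the maximum minus the minimum.

Let $V_i(h)$ be firm $i$'s expected weighted payoff from the current period onward, minus its remaining penalty. Let $Q_i(h,a)$ be the same quantity just after the choice of $a$ at $h$, excluding the penalty at $h$. Under simultaneous timing, $a$ is firm $i$'s own price and we average over its rivals' current prices.

**Lemma 1.** *A profile is an equilibrium if and only if $\pi_i(\cdot\mid h)=p_{Q_i(h,\cdot)}$ at every history where $i$ decides. In that case $V_i(h)=S(Q_i(h,\cdot))$ there. Equilibria exist, and under asynchronous timing there is exactly one. In equilibrium, each firm's expected remaining sum of KL terms is at most $B/\tau$ from every history. In particular $\mathcal D(\pi)\le nB/\tau$.*

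*Proof.* All values are finite because $m\ge\gamma$. At a history reached with positive probability, optimality and (4) force $\pi_i=p_{Q_i}$, which has full support. By induction on depth, every history is reached. Conversely, if the condition holds everywhere, backward induction with (4) shows that each firm's policy is optimal from every history.

With one mover at a time, the condition determines the profile backward. With simultaneous movers, Brouwer's theorem gives a solution at each history.

Finally, switching to $m$ guarantees a nonnegative continuation value, so $V_i(h)\ge0$. Remaining profit is at most $B$, so the remaining penalty is at most $B$. ∎

### A.3 Proof of Proposition 2

Fix a firm and one of its histories $h$, and put $y=z_i(h,\cdot)-\log m$. Let $d(h)$ be the probability of reaching $h$, and write $p=\pi_i(\cdot\mid h)$ and $Q=Q_i(h,\cdot)$. Differentiating (1) gives

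$$\dot y(a)=d(h)\,p(a)\big[(Q-\tau y)(a)-\mathbb E_p(Q-\tau y)\big]. \tag{6}$$

The sum $\sum_ay(a)$ is conserved, and we may shift the logits so that it is zero.

*Boundedness.* There is a constant $M_0$ with $|Q|\le M_0$ for all profiles. Since $\max y\ge0$,

$$\mathbb E_py=\log\mathbb E_me^y+\mathrm{KL}(p\|m)\ge\log\gamma .$$

Hence $\dot y(a)>0$ whenever $y(a)<\log\gamma-2M_0/\tau$. Every coordinate is thus bounded below, and the zero sum bounds it above. Along the trajectory, all action probabilities and all $d(h)$ stay bounded away from zero.

*(a)* Uniqueness is in Lemma 1. We use backward induction over histories. If the policies at all later histories converge to $\pi^\star$, then $Q\to Q^\star$, its equilibrium value. Let $y^\star$ be $Q^\star/\tau$ shifted to sum zero, and let $e=y-y^\star$. By (6),

$$\tfrac12\tfrac{d}{ds}\|e\|_2^2=d(h)\big[\mathrm{Cov}_p(e,Q-Q^\star)-\tau\mathrm{Var}_p(e)\big].$$

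Because $e$ sums to zero, $\mathrm{Var}_p(e)\ge\min_ap(a)\,\|e\|_2^2$. The right side is therefore at most $-c\|e\|_2^2+o(1)$ for some $c>0$, and $e\to0$.

*(b)* Suppose the policies at all later histories converge. Let $x_i=y_i(H)-y_i(L)$, and let $p_i$ be firm $i$'s probability of $H$, an increasing logistic function of $x_i$. The factor $2d(h)$ is common to both firms and bounded away from zero, so a time change removes it. We obtain

$$\dot x_i=p_i(1-p_i)\big(a_i(s)+b_i(s)p_{-i}-\tau x_i\big),\qquad i=1,2,$$

where $a_i(s)$ and $b_i(s)$ converge.

The limit system has finitely many rest points, since they correspond to fixed points of a bounded real-analytic map of the line. We use the trichotomy of Thieme (1992). For a bounded solution of an asymptotically autonomous planar system whose limit system has finitely many rest points, the limit set is a single rest point, or it contains a periodic orbit or a cyclic chain of rest points and connecting orbits of the limit system.

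After division by $\prod_ip_i(1-p_i)$, the limit vector field has divergence $-\tau\sum_i1/(p_i(1-p_i))<0$. Dulac's criterion excludes periodic orbits and cyclic chains. So $(x_1,x_2)$ converges to a rest point, and a rest point satisfies the condition of Lemma 1 at $h$. ∎

### A.4 Proof of Theorem 1

All values in this proof are those of $\pi^\star$.

**Step 1: values agree between periods.** We claim that at the start of each period, $V_i=W(x)$ for a function $W$ of the tape alone, the same for all firms. This holds after period $T$, with $W=0$.

Suppose it holds after period $t$. Then period $t$ is a finite game with terminal payoffs $\omega_tu_i+W(xy)$, where $y$ lists its prices. This game depends on the past only through $x$, and it is invariant under relabeling of firms. Its unique backward-induction solution has both properties too. This proves the claim.

**Step 2: values nearly agree within a period.** Let $G(w)=\mathbb E_{p_w}w$. Then

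$$\frac{\partial G}{\partial w(a)}=p_w(a)\big(1+\lambda(a)\big),\qquad\lambda(a)=\log\frac{p_w(a)}{m(a)}-\mathrm{KL}(p_w\|m).$$

The function $\lambda$ has mean zero under $p_w$ and is at most $\log(1/\gamma)$. Hence $\mathbb E_{p_w}|\lambda|\le2\log(1/\gamma)$, and $G$ is $(\Lambda-2)$-Lipschitz in the sup norm.

Fix $t$ and $x$. Define a function of the prices $y$ posted so far in the period. If $|y|=N$, put $U(y)=W(xy)+\omega_tB/2$. Otherwise put

$$U(y)=\tfrac1nS\big(U(y\,\cdot)\big)+\big(1-\tfrac1n\big)G\big(U(y\,\cdot)\big),$$

where $S$ and $G$ use $m(\cdot\mid xy)$.

We claim that after $k$ quotes, whoever posted them, every firm's value is within

$$e_k=\Lambda^{N-k}\omega_tB/2$$

of $U(y)$. This is clear for $k=N$. Suppose it holds for $k+1$, and let firm $j$ be drawn for the next quote. Its value is $S(Q_j)$, which is within $e_{k+1}$ of $S(U(y\,\cdot))$. Another firm $i$ has value $\mathbb E_{p_{Q_j}}Q_i$. This is within $2e_{k+1}$ of $G(Q_j)$, and hence within $\Lambda e_{k+1}$ of $G(U(y\,\cdot))$. Each firm is drawn with probability $1/n$, so averaging proves the claim.

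**Step 3: comparison with the cartel.** Let $\bar V$ and $\bar Q$ denote averages over firms. Consider a history where $j$ posts the $k$th quote of period $t$, using $p=p_{Q_j}$. Step 2 gives $\mathrm{osc}(Q_j-\bar Q)\le4e_k$. By (4) and (5),

$$\bar V=\mathbb E_p\bar Q-\tfrac\tau n\mathrm{KL}(p\|m)\ \ge\ S(\bar Q)-\tau\mathrm{KL}(p\|p_{\bar Q})\ \ge\ S(\bar Q)-\frac{2e_k^2}\tau . \tag{7}$$

By (4), the cartel's value satisfies the same recursion with equality and with no loss term. Since $S$ is monotone and commutes with constants, the losses add. As $\Lambda\ge3$,

$$\sum_{k=1}^N\frac{2e_k^2}\tau\le\frac{\Lambda^{2N-2}B^2\omega_t^2}\tau .$$

Summing over periods gives

$$R(\pi^\star)-\tfrac\tau n\mathcal D(\pi^\star)\ge F(\tau)-\mathcal E. \tag{8}$$

This implies the lower bound in (2). By definition, $R(\pi^\star)-\frac\tau{2n}\mathcal D(\pi^\star)\le F(\frac\tau{2n})$. Doubling this inequality and subtracting (8) gives the upper bound.

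For (3), use $F(\tau)\ge\Phi(\eta/\tau)-\eta$ and the bound $\mathcal D(\pi^\star)\le nB/\tau$ from Lemma 1.

In the benchmark, $Q_j-\bar Q$ equals $\omega_t\Delta$ at $L$ and $-\omega_t\Gamma$ at $H$. The loss in (7) is then at most $\omega_t^2(\Gamma+\Delta)^2/(8\tau)$. ∎

### A.5 Proof of Corollary 1

We have $F(\tau)\ge u(q^\star)-\tau\mathcal D(q^\star)$, so both lower bounds follow from (2) and Proposition 1.

Under the Bayes predictor, play has the law of first drawing $q\sim\mu$ and then playing independent periods with mean profit $u(q)$. This gives the pretrained profit. The Gibbs variational inequality and Hoeffding's lemma give, for every $\tau'>0$,

$$F(\tau')\le\tau'\log\mathbb E_m\exp\Big(\sum_t\omega_t\bar u_t/\tau'\Big)\le u(q^\star)+\frac{B^2}{8\tau'T_{\rm eff}} .$$

Insert this with $\tau'=\tau/(2n)$, together with the lower bound on $F(\tau)$, into the right side of (2). ∎

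### A.6 Proof of Theorem 2

Let $\epsilon_t=\omega_t/\tau$. Then $\sum_t\epsilon_t^2=1/(\tau^2T_{\rm eff})\le1/C$, so every $\epsilon_t$ is small when $C$ is large. We use the fact that $\mathrm{TV}(p',p)\le\|f\|_\infty$ whenever $p'\propto pe^f$. It follows by differentiating along $pe^{\lambda f}$, normalized, for $0\le\lambda\le1$.

**Step 1: a contracting weight.** For $q\ne q^\star$ let $c_q(a)=(q(a)/q^\star(a))^\alpha$. The quantity

$$\log\mathbb E_{q^\star}c_q+(n-1)\log\max_ac_q(a)$$

vanishes at $\alpha=0$ and has negative right derivative there, by (S2). We can therefore fix $\alpha\in(0,1]$ and $\rho\in(0,1)$ so that it is at most $\log\rho$ for all $q\neq q^\star$. Define

$$\psi(h)=\sum_{q\ne q^\star}\Big(\frac{\mu(q\mid h)}{\mu(q^\star\mid h)}\Big)^\alpha .$$

Bayes' rule gives

$$\mathbb E_{a\sim q^\star}\max_{a_{-i}}\psi(h,a,a_{-i})\le\rho\,\psi(h),\qquad\psi(h,a,a_{-i})\le\gamma^{-n}\psi(h). \tag{9}$$

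Also $|m(a\mid h)-q^\star(a)|\le1-\mu(q^\star\mid h)\le\psi(h)$. Both probabilities are at least $\gamma$, so

$$\big|\log(m(a\mid h)/q^\star(a))\big|\le\psi(h)/\gamma. \tag{10}$$

**Step 2: a memoryless comparison.** By Brouwer's theorem, for each $t$ there is a distribution $p_t$ with

$$p_t(a)=q^\star(a)e^{\epsilon_tg_t(a)-s_t},\qquad g_t(a)=u_i(a,p_t,\dots,p_t),$$

where $s_t$ is the normalizing constant. Then $p_t\le e^{\epsilon_tB}q^\star$ and $\mathrm{TV}(p_t,q^\star)\le\epsilon_tB$. By Jensen's inequality,

$$s_t\ge\epsilon_t\mathbb E_{q^\star}g_t\ge\epsilon_tu(q^\star)-nB^2\epsilon_t^2. \tag{11}$$

Fix any equilibrium $\pi$. For a history $h$ at the start of period $t$, put

$$v_i(h)=V_i(h)/\tau-\sum_{k\ge t}s_k .$$

This is zero at terminal histories.

**Step 3: a uniform upper bound.** At any history, $m$ lies in the convex hull of the types. By (S1), symmetry and Pinsker's inequality, firm $i$'s expected period payoff there is at most

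$$u(q^\star)+B\Big(\tfrac12\sum_j\mathrm{KL}(\pi_j\|m)\Big)^{1/2}.$$

Lemma 1 and the Cauchy–Schwarz inequality show that its expected remaining profit from $h$, divided by $\tau$, is at most

$$u(q^\star)\sum_{k\ge t}\epsilon_k+\zeta_0,\qquad\zeta_0=B\sqrt{\frac{nB}{2\tau^3T_{\rm eff}}}. \tag{12}$$

Together with (11), this gives $v_i\le\zeta$ at every history, where $\zeta=\zeta_0+nB^2/C$. Note that $\zeta\to0$ as $C\to\infty$.

**Step 4: a weighted bound.** Let $M=8/(\gamma(1-\rho))$. Choose $C$ so large that, for all $t$,

$$2\epsilon_tnB\gamma^{-n}\le\frac{1-\rho}4,\qquad e^{\zeta+\epsilon_tB}\rho\le\frac{1+\rho}2. \tag{13}$$

We prove $|v_i(h)|\le M\psi(h)$ for all $i$ by backward induction. At a history $h$ in period $t$, write $\psi=\psi(h)$ and define

$$X_i(a)=\mathbb E_{a_{-i}\sim\pi_{-i}}v_i(h,a,a_{-i}),\qquad b_i(a)=\log\frac{m(a\mid h)}{q^\star(a)}+\epsilon_t\big(u_i(a,\pi_{-i})-g_t(a)\big).$$

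Lemma 1 then reads

$$\pi_i\propto p_t\,e^{X_i+b_i},\qquad v_i(h)=\log\mathbb E_{p_t}e^{X_i+b_i}. \tag{14}$$

Let $b=\max_i\|b_i\|_\infty$. The induction hypothesis and (9) give $\|X_j\|_\infty\le M\gamma^{-n}\psi$ for every $j$. Hence $\mathrm{TV}(\pi_j,p_t)\le M\gamma^{-n}\psi+b$. With (10),

$$b\le\psi/\gamma+\epsilon_tnB\,(M\gamma^{-n}\psi+b).$$

The first condition in (13) implies $\epsilon_tnB\le1/2$. Solving for $b$ and using that condition again,

$$b\le\frac{2\psi}\gamma+2\epsilon_tnB\gamma^{-n}M\psi\le\frac{1-\rho}2M\psi .$$

Next, (9) and $p_t\le e^{\epsilon_tB}q^\star$ give $\mathbb E_{p_t}|X_i|\le e^{\epsilon_tB}\rho M\psi$. Since $X_i\le\zeta$ by Step 3,

$$-\mathbb E_{p_t}|X_i|\le\log\mathbb E_{p_t}e^{X_i}\le\mathbb E_{p_t}(e^{X_i}-1)\le e^\zeta\,\mathbb E_{p_t}|X_i| .$$

By (14) and (13),

$$|v_i(h)|\le\Big(e^{\zeta+\epsilon_tB}\rho+\frac{1-\rho}2\Big)M\psi\le M\psi .$$

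This closes the induction.

**Step 5: conclusion.** Profit is at least the penalized value. Applying Step 4, (11) and (12) at the empty history gives

$$u(q^\star)-\tau\big(M\psi(\varnothing)+nB^2/C\big)\le R(\pi)\le u(q^\star)+\tau\zeta_0 .$$

Enlarging $C$ gives the stated bound. The last assertion follows from Proposition 2(b). ∎

*The pretrained index in the example.* Let $q$ be the low type and $o$ the posterior odds of $q^\star$. We have $\mathbb E_q\sqrt{q^\star/q}<1$. So for every sufficiently small $o_0$, the process $\sqrt o$ is a supermartingale under the profile $m$ until $o$ exceeds $o_0$. The maximal inequality gives $q(H)\le\kappa(m)\le q(H)+o_0+\sqrt{o(\varnothing)/o_0}$ for every $T$.

### A.7 Proof of Theorem 3

**Long context.** We bound $\mathcal D(q_1)$. The first $K$ prices contribute at most $\log(1/\mu_1)$. At each later position, let $O$ be the posterior odds of $q_0$ given the window. Then $m_K\ge q_1/(1+O)$.

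Let $\alpha\in(0,1)$ attain the minimum defining $\chi$. Since $\log(1+O)\le O^\alpha/\alpha$,

$$\mathbb E_{q_1}\mathrm{KL}(q_1\|m_K)\le\frac1\alpha\mathbb E_{q_1}O^\alpha=\frac1\alpha\Big(\frac{1-\mu_1}{\mu_1}\Big)^\alpha e^{-\chi K}.$$

Thus $\tau\mathcal D(q_1)$ is at most a constant times $\tau+\tau Te^{-\chi K}$, which tends to zero. Theorem 1 gives $\liminf\kappa\ge q_1(H)$.

Conversely, $m_K(H\mid x)\le q_1(H)$ for every $x$. Pinsker's inequality and Lemma 1 give

$$\kappa\le q_1(H)+\sqrt{\frac{\mathcal D(\pi^\star)}{2T}}\le q_1(H)+\sqrt{\frac B{\tau T}} .$$

**Short context.** Generate the model's tape from independent uniform variables $U_t$, posting $H$ exactly when $U_t\le m_K(H\mid\text{window})$.

*Claim.* For each $\eta>0$ there is $c>0$ with the following property for every $K$. On an event determined by $U_1,\dots,U_{2K}$, of probability at least $ce^{-(\chi+\eta)K}$, the window after $2K$ steps is the same for all initial windows of length $K$.

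To prove it, let $\ell=\log(q_1/q_0)$, so that $\ell(H)>0>\ell(L)$. For $k\in\{0,1\}$, let $\xi^k_t=\ell(H)$ if $U_t\le q_k(H)$, and $\xi_t^k=\ell(L)$ otherwise. The price posted at step $t$ always has $\ell$-value at most $\xi^1_t$. Fix $0<b<\mathrm{KL}(q_0\|q_1)=-\mathbb E\xi_t^0$.

Let $E_1$ be the event that, for every $j\le K$, the last $j$ of $\xi^1_1,\dots,\xi^1_K$ sum to at most $-bj$. Any real sequence with nonpositive sum has a cyclic shift whose suffix sums are all nonpositive. Applying this to $\xi^1_t+b$ and then using Cramér's theorem,

$$\mathbb P(E_1)\ge\frac1K\,\mathbb P\Big(\sum_{t\le K}\xi^1_t\le-bK\Big)=e^{-(I_b+o(1))K}.$$

Here $I_b=\sup_{\alpha\ge0}(\alpha b-\log\mathbb Ee^{-\alpha\xi^1_1})$, which tends to $\chi$ as $b\to0$. Choose $b$ with $I_b<\chi+\eta$.

Put $\beta_K=\frac{\mu_1}{1-\mu_1}e^{-bK/2}$. Let $E_2$ be the event that both of the following hold:

- For every $j\le K$, the first $j$ of $\xi^0_{K+1},\dots,\xi^0_{2K}$ sum to at most $-bj+bK/2$.
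- None of $U_{K+1},\dots,U_{2K}$ lies in $(q_0(H),\,q_0(H)+\beta_K]$.

The event $E_2$ is independent of $E_1$. Its probability tends to one, by the strong law of large numbers and because $K\beta_K\to0$.

On $E_1\cap E_2$, we show by induction on $j=0,\dots,K-1$ that step $K+j+1$ posts $H$ exactly when $U_{K+j+1}\le q_0(H)$. The window before that step has total $\ell$-value at most

$$-b(K-j)-bj+bK/2=-bK/2 .$$

So the predicted probability of $H$ lies in $[q_0(H),q_0(H)+\beta_K]$, and the second condition in $E_2$ completes the induction. The final window therefore does not depend on the initial one. This proves the claim for large $K$. For the finitely many remaining $K$, use the event that all $U_t$ exceed $q_1(H)$.

*Concentration.* We use a block martingale argument, as in Paulin (2015). Put $\Theta=\lceil2Kc^{-1}e^{(\chi+\eta)K}\rceil$, taking $c\le1$. By the claim, two tapes driven by the same uniforms from different windows merge within expected time $\Theta$. Their expected numbers of future high prices thus differ by at most $\Theta$, over any horizon. For small $\eta$, the hypothesis on $K$ gives $\Theta/(\tau T)\to0$. In particular $\Theta\le T$ eventually.

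Let $Z$ count the high prices in an episode, and reveal the tape in blocks of length $\Theta$. There are at most $2T/\Theta$ blocks. Each increment of the Doob martingale of $Z$ lies, conditionally, in an interval of length $2\Theta$. Hoeffding's lemma gives

$$\log\mathbb E_{m_K}e^{\lambda(Z-\mathbb E_{m_K}Z)}\le\lambda^2\Theta T\qquad\text{for all }\lambda\in\mathbb R .$$

The Gibbs variational inequality, optimized over $\lambda$, and Lemma 1 now yield

$$|\kappa(\pi^\star)-\kappa(m_K)|\le2\sqrt{\frac{\Theta\,\mathcal D(\pi^\star)}T}\le2\sqrt{\frac{2B\Theta}{\tau T}}\to0 .$$

Finally, induction on $t$ shows that under $m_K$ any $K$ consecutive prices have the teacher's law. Hence $\kappa(m_K)=(1-\mu_1)q_0(H)+\mu_1q_1(H)$. ∎

### A.8 Proof of Proposition 3

Let $c=1$ under simultaneous timing and $c=2$ under asynchronous timing.

(a) By backward induction, continuation values do not depend on the history. The action-value gap between $H$ and $L$ is then $-c\,\omega_t\Delta$, whatever the rival does. Lemma 1 gives the unique policy $\operatorname{logit}\pi_i(H)=\operatorname{logit}q(H)-c\,\omega_t\Delta/\tau$.

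(b) The total penalty is at most $\tau T\log(1/\gamma)$, which tends to zero. Suppose play after period $t$ tends to $L$ at every history, uniformly over equilibria. Then the gap in period $t$ tends to $-c\,\omega_t\Delta<0$, so play in period $t$ tends to $L$ as well. Induct backward from $T$.

(c) Pinsker's inequality and Lemma 1 with $n=2$ give $\mathrm{TV}(P_\pi,P_m)\le\sqrt{B/\tau}$. Episode profit lies in $[0,B]$. ∎

### A.9 Scope of the Results

The learning results concern exact gradient flow with unrestricted tabular policies. They give no rate and do not cover sampled gradients or restricted networks. The equilibrium bounds apply to any method that reaches an equilibrium of (1). Under simultaneous timing, convergence is proved only for two firms and two prices, and Theorem 2 needs (S1) and (S2).

Collusion here means supracompetitive profit, as measured by the index of Anonymous (2027). The limiting policies are equilibria of the penalized game. They need not be equilibria of the game with profit alone, because the penalty helps to hold prices up. The anchor must be shared, fixed during post-training, and blind to firm names. We make no claim about different anchors across firms.
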